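# Higher-Order Wald Estimands: What a Non-binary Instrument Determines without Homogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

A non-binary instrument produces many Wald ratios for a binary treatment. Under a homogeneity condition they all equal the average treatment effect. We ask how accurately the effect is determined when that condition fails and the ratios disagree. Let a continuous $q$-dimensional confounder of size $s$ act on treatment and outcome through unknown smooth mechanisms. Ordinary Wald ratios then have bias of order $s^2$, as does an unadjusted comparison. We construct generalized Wald estimands whose weights are chosen from the outcome distribution and whose bias is of higher order. With $J$ instrument values and $M$ outcome values, the identified set generically has diameter of exact order $s^{2m}$, where $m$ is the largest integer with $\binom{m+q-1}{q}\le\min(J-1,M)$. For a scalar confounder, $m=\min(J-1,M)$. If the ratios do agree, their common value is accurate to an order that does not involve $M$. We also find the local minimax rate jointly in the sample size, the size of the confounder and the strength of the instrument. With a strong continuous instrument, a continuous outcome and enough smoothness, root-$n$ estimation is possible when confounding shrinks at any polynomial rate.

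## 1. Introduction

Suppose a genetic score is used as an instrument to study whether being overweight changes mortality among cancer patients. An unmeasured trait such as frailty may alter both the response of weight to genotype and the effect of weight on survival. Different comparisons of the score then emphasize different patients and give different Wald ratios. The investigator would still like to know the population average effect.

One approach rules out this situation by assuming that there is no unmeasured common effect modifier (Wang and Tchetgen Tchetgen, 2018; Cui and Tchetgen Tchetgen, 2021). Dong et al. (2025) extend it to non-binary instruments. They define a generalized Wald estimand for each weight function of the instrument, show that all of these equal the average treatment effect, and use the choice of weight to gain efficiency. Chen et al. (2025) obtain related results and suggest comparing two weights as a diagnostic. Chen and Cui (2026) replace homogeneity by a projected orthogonality condition. When the ratios disagree, one can interpret their combinations as local effects (Chow and Kasahara, 2026), extrapolate under a functional form (Brinch et al., 2017), or report bounds (Balke and Pearl, 1997; Olivas-Martinez and Tchetgen Tchetgen, 2026).

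The family of Dong et al. suggests another question. Can the choice of weight be used to remove the bias caused by a failure of homogeneity, and how much of that bias can be removed? There is also a converse question. Homogeneity forces the ratios to agree, but how close to the truth must they be if they do agree?

We answer both questions for continuous confounders that act smoothly, without a link function, monotonicity or homogeneity. Theorem 1 gives a sequence of generalized Wald estimands and bounds their bias in terms of observable determinants. Theorem 2 shows that they attain the exact order of the identified set. It also shows that the regressions of outcome and treatment on the instrument cannot by themselves improve on order $s^2$, however rich the instrument. Theorem 3 answers the converse question, and Theorem 4 gives the local minimax rate.

The closest identification work we know is that of Han and Xu (2023), who use signed combinations of instrument values under conditions that weaken rank similarity (Chernozhukov and Hansen, 2005). Our estimating equation also resembles structural mean models (Robins, 1994), counterfactual mappings (Vuong and Xu, 2017) and proximal bridge equations (Miao et al., 2018). Those methods rest on an exact identifying relation. We assume none, and determine the unavoidable error. Small-variance expansions are familiar from measurement error problems (Chesher, 1991; Evdokimov and Zeleneev, 2023). Our determinant estimate follows the argument of Bombieri and Pila (1989). All proofs are in the Supplementary Material.

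## 2. Preliminaries

### 2.1 Framework and Notation

We work within a level of the baseline covariates and omit them from the notation. We observe independent copies of $(Y,D,Z)$, with $Y\in[0,1]$ and $D\in\{0,1\}$. The instrument $Z$ has $J\in\{2,3,\dots,\infty\}$ support points. The target is $\Delta=E[Y(1)-Y(0)]$.

**Assumption 1 (Valid instrument).** $Y=Y(D)$, and there is an unmeasured $U$ such that $Z\perp U$ and $Y(d)\perp(Z,D)\mid U$ for $d=0,1$.

Let $\pi(z,u)=\Pr(D=1\mid Z=z,U=u)$. Let $f_d(y\mid u)$ be the density of $Y(d)$ given $U=u$ with respect to a fixed probability measure $\nu$ having $M\in\{2,3,\dots,\infty\}$ support points. A *structure* consists of these three kernels and the law of $U$. Write

$$I_d=\mathbb 1(D=d),\quad \mu_d(u)=E[Y(d)\mid U=u],\quad \tau=\mu_1-\mu_0,\quad \chi_d(u)=\Pr(D\ne d\mid U=u).$$

Also let $\mu^Y(z)=E[Y\mid Z=z]$ and $\mu^D(z)=E[D\mid Z=z]$. Inside expectations, functions of $u$ are evaluated at $U$.

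Fix integers $q\ge1$ and $r\ge2$, and let $\mathbb B$ be the closed unit ball of $\mathbb R^q$. The norm $\|F\|_r$ is the supremum of all $u$-derivatives of $F$ of order at most $r$, taken over $u\in\mathbb B$ and any other argument.

**Assumption 2 (Smooth confounding of size $s$).** $U=sV$ with $0<s\le1$ and $V\in\mathbb B$. The kernels are $r$ times continuously differentiable in $u$, and $\|\pi\|_r,\|f_0\|_r,\|f_1\|_r\le B$.

Let $\mathcal S(s,B)$ be the class of these structures. The law of $V$ is unrestricted. For example, $s$ may be the size of the coefficients of a bounded omitted covariate in regression models with unknown smooth links.

### 2.2 Generalized Wald Estimands without Homogeneity

The generalized Wald estimand of Dong et al. (2025) is

$$\Delta_\gamma=\frac{\operatorname{Cov}\{\gamma(Z),Y\}}{\operatorname{Cov}\{\gamma(Z),D\}}.$$

With $w_\gamma(u)=\operatorname{Cov}\{\gamma(Z),\pi(Z,u)\}$, conditioning on $U$ gives

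$$\Delta_\gamma-\Delta=\operatorname{Cov}\{w_\gamma(U),\tau(U)\}/E[w_\gamma];\tag{1}$$

see Chen et al. (2025, Remark 2.2). Homogeneity sets this covariance to zero. Under Assumption 2 the covariance is

$$s^2\,\nabla w_\gamma(0)^\top\operatorname{Var}(V)\nabla\tau(0)+O(s^3).$$

We say that *the ratios agree*, with common value $\delta$, if $\mu^Y(z)-\delta\mu^D(z)$ is constant in $z$. This constraint defines the semiparametric model of Dong et al.

### 2.3 Determinants of Smooth Functions

List the monomials in $q$ variables as $e_0=1,e_1,e_2,\dots$ in order of nondecreasing degree. Put

$$m_k=\deg e_k=\max\Big\{m:\tbinom{m+q-1}{q}\le k\Big\},\qquad N_l=m_0+\dots+m_{l-1}.$$

When $q=1$, $m_k=k$.

**Lemma 1.** *Let $m_{l-1}<r$, and let $F,G:\mathbb B\to\mathbb R^l$ have coordinates of norm at most $B$. Then*

$$\det E[FG^\top]=s^{2N_l}\{[F,G]+O(s)\},$$

*where the bracket $[F,G]=[G,F]$ does not depend on $s$ and is a polynomial in the Taylor coefficients of $F$ and $G$ at zero. The bracket and the implied constant are bounded in terms of $(l,q,r,B)$ only.*

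For $q=1$, the bracket is proportional to the product of the Wronskians of $F$ and $G$ at zero.

## 3. Identification of the Average Treatment Effect

Throughout, $k$ is an integer with $1\le k\le J-1$ and $m_k<r$.

### 3.1 The Wald Estimand of Order $k$

Fix bounded functions $b_0=1,b_1,b_2,\dots$ that are orthonormal under the law of $Z$. Let

$$b=(b_1,\dots,b_k)^\top,\qquad \phi(y)=(1,y,\dots,y^{k-1})^\top,\qquad A_d=E[b(Z)I_{1-d}\phi(Y)^\top].$$

When $A_0$ and $A_1$ are nonsingular, define

$$\gamma_d(z)=1-E[I_{1-d}\phi(Y)]^\top A_d^{-1}b(z),\qquad \psi_d=E[\gamma_d(Z)I_dY],\qquad \Delta^{(k)}=\psi_1-\psi_0.$$

The signed weight $\gamma_d$ satisfies

$$E[\gamma_d(Z)]=1,\qquad E[\gamma_d(Z)I_{1-d}\phi(Y)]=0.\tag{2}$$

Thus $\gamma_1$ combines instrument values so that the untreated group disappears, as far as its first $k$ outcome moments can tell. The treated group then stands in for the population. Equivalently, $\psi_d$ is the intercept in the two-stage least squares regression of $I_dY$ on $I_{1-d}\phi(Y)$ with instruments $b(Z)$.

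To describe the bias, put

$$a_j(u)=E[b_j(Z)\pi(Z,u)],\qquad a=(a_1,\dots,a_k)^\top,\qquad g_d(u)=E[\phi\{Y(d)\}\mid U=u].$$

We write $(F_0,F)$ for the column vector obtained by stacking a scalar $F_0$ on a vector $F$.

**Theorem 1.** *Suppose that Assumption 1 holds and that $A_0,A_1$ are nonsingular.*

1. *If $k\ge2$, then $\Delta^{(k)}=\Delta_{\gamma_1-\gamma_0}$. In particular, $\Delta^{(k)}=\Delta$ under homogeneity.*

2. *For $d=0,1$,*
$$E[Y(d)]-\psi_d=\frac{\det E[(\chi_d,a)(\mu_d,g_{1-d})^\top]}{\det E[a\,g_{1-d}^\top]}.\tag{3}$$

3. *There is $C=C(k,q,r,B)$ such that every structure in $\mathcal S(s,B)$ satisfies*
$$|\Delta^{(k)}-\Delta|\le Cs^{2N_{k+1}}\big(|\det A_0|^{-1}+|\det A_1|^{-1}\big).\tag{4}$$

The determinants in (4) are observable, and the bound needs no latent completeness condition. When they have their largest possible order, $s^{2N_k}$, the bias is $O(s^{2m_k})$.

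### 3.2 The Exact Order of the Identified Set

A *base structure* consists of a law for $V$ and three kernels with the following properties:

- no nonzero polynomial in $V$ vanishes almost surely;
- the kernels have norms strictly below $B$;
- $\pi$, $1-\pi$, $f_0$ and $f_1$ are bounded away from zero.

Taking $U=sV$ gives an observed law $P_s$ for each $s$.

Let $e=(e_0,\dots,e_{k-1})^\top$ and $e^+=(e_k,e)$. For $k\le M$, call the base structure *regular at $k$* if the following quantities are nonzero:

- **R1.** $[a,g_0]$ and $[a,g_1]$.
- **R2.** $[a,e]$, $\;[(1,a),e^+]$ and $\;\sum_{d=0}^1[(\chi_d,a),e^+]\,\partial_1\mu_d(0)$.
- **R3.** When $k=M$, also $[g_0,e]$ and $[(\mu_1,g_0),e^+]$.

Condition R1 gives the upper bounds. It asks that both the instrument contrasts and the outcome moments vary with $U$ in enough independent ways. Conditions R2 and R3 give the lower bounds. Regularity is generic: it fails only on the zero set of a nonzero polynomial in finitely many Taylor coefficients, which can be perturbed freely (Section S.1).

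**Theorem 2.** *Fix a base structure. Let $\mathcal I_s$ be the set of values of $\Delta$ over all structures in $\mathcal S(s,B)$ that generate $P_s$. The following hold as $s\to0$.*

1. *If R1 holds at $k$, then every point of $\mathcal I_s$ is within $O(s^{2m_k})$ of $\Delta^{(k)}$.*

2. *If $k^*=\min(J-1,M)$ is finite, $m_{k^*}<r$, and the base structure is regular at $k^*$, then*
$$\operatorname{diam}\mathcal I_s\asymp s^{2m_{k^*}}.$$

3. *Suppose that $\nabla\tau(0)\ne0$. Whatever $J$ and $M$ are, two structures in $\mathcal S(s,B)$ share the regressions $\mu^Y,\mu^D$ of $P_s$ and have effects differing by at least $cs^2$, for some $c>0$.*

The exponent $2m_{k^*}$ takes the following values.

| $\min(J-1,M)$ | 1 | 2 | 3 | 4 | 6 | 10 |
|---|---|---|---|---|---|---|
| $q=1$ | 2 | 4 | 6 | 8 | 12 | 20 |
| $q=2$ | 2 | 2 | 4 | 4 | 6 | 8 |
| $q=3$ | 2 | 2 | 2 | 4 | 4 | 6 |

**Remark 1.** Statement 3 limits every estimand computed from the law of $Z$ and the two regressions. This includes $\Delta_\gamma$ with a fixed weight or with the weight $\gamma=\mu^D$ recommended by Dong et al. (2025) and Chen et al. (2025). It also includes any extrapolation of $\mu^Y$ against $\mu^D$. The improvement in Statement 1 comes from using outcomes separately in each treatment arm.

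**Remark 2.** Under homogeneity, dichotomizing an instrument costs only variance, provided it remains relevant. Without homogeneity, it sets $k^*=1$ and forfeits all higher-order identification. Dichotomizing the outcome caps $k^*$ at two.

### 3.3 What Agreement of the Ratios Certifies

The next result requires nothing of the outcome beyond smoothness, and $k$ may exceed $M$.

**Theorem 3.** *Fix the law of $V$ and the kernel $\pi$ of a base structure with $[a,e]\ne0$. There are $C,s_0>0$ such that, for $s\le s_0$, all outcome kernels of norm at most $B$, and all $\delta\in\mathbb R$,*

$$|\delta-\Delta|\le C\big[\,|\operatorname{Cov}\{b(Z),Y-\delta D\}|+s^{2m_k}\big].$$

*In particular, if the ratios agree, their common value is within $Cs^{2m_k}$ of $\Delta$.*

*If $k=J-1$ and $[(1,a),e^+]\ne0$, this order is sharp. For each small $s$, there are such outcome kernels for which the ratios agree and the error is at least $cs^{2m_k}$, with $c>0$ independent of $s$.*

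With a scalar confounder, a continuous instrument and a binary outcome, the effect is therefore generically determined only to order $s^4$. Exact agreement of the ratios can certify it to every order that the smoothness permits.

## 4. Estimation

### 4.1 A Regularized Estimator

Under R1 the matrices $A_d$ become nearly singular as $s\to0$ when $k\ge2$, so we avoid inverting their sample versions. Fix an order $K\le\min(J-1,M)$ with $m_K<r$, and use $b$ and $\phi$ of length $K$. Let $\mathbb P_n$ denote the sample mean and put $\hat\gamma_\omega=1+\omega^\top(b-\mathbb P_nb)$. Define

$$\hat\omega_d=\arg\min_{\omega\in\mathbb R^K}\Big\{\big|\mathbb P_n[\hat\gamma_\omega(Z)I_{1-d}\phi(Y)]\big|^2+\frac{|\omega|^2}{n}\Big\},\tag{5}$$

$$\hat\psi_d=\mathbb P_n[\hat\gamma_{\hat\omega_d}(Z)I_dY],\qquad \hat\Delta=\hat\psi_1-\hat\psi_0.$$

Problem (5) is a ridge regression, in the spirit of penalized balancing weights (Hirshberg and Wager, 2021). It uses neither $s$ nor the strength of the instrument.

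### 4.2 The Local Minimax Rate

To allow a weak instrument, let $\Pi_j\pi=\sum_{i=0}^jb_ia_i$ and $\Pi_{-1}=0$. For $0<\kappa\le1$, define

$$\|\pi\|_{r,\kappa}=\max_{0\le j\le K+1}\kappa^{-j}\|\pi-\Pi_{j-1}\pi\|_r,\qquad \tilde a_j=\kappa^{-j}a_j.$$

Then $\|\tilde a_j\|_r\le\|\pi\|_{r,\kappa}$. A fixed instrument corresponds to $\kappa=1$. If $Z$ is a bounded scalar, the $b_j$ are its orthonormal polynomials, and $\pi(z,u)=H(\kappa z,u)$ for a smooth $H$, then Taylor's theorem bounds this norm uniformly in $\kappa$.

Consider a base structure that satisfies the following conditions for a constant $c_0>0$.

- **D1.** $\|\pi\|_{r,\kappa}\le B$, and $\pi,1-\pi,f_0,f_1\ge c_0$.
- **D2.** For $k=1,\dots,K$, the quantities in R1–R3, with $\tilde a$ in place of $a$, have absolute value at least $c_0$.
- **D3.** Either $K=\min(J-1,M)$ or $s^{2m_K}\le n^{-1/2}$.

Let $\mathcal N_\rho$ contain the structures with the same laws of $Z$ and $U$ whose kernels satisfy $\|\pi'-\pi\|_{r,\kappa}\le\rho$ and $\|f_d'-f_d\|_r\le\rho$.

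**Theorem 4.** *Under D1–D3, for each sufficiently small $\rho>0$ there is $s_0>0$ such that, for $s\le s_0$,*

$$\inf_{\tilde\Delta}\sup_{\mathcal N_\rho}E|\tilde\Delta-\Delta|\;\asymp\;\min_{0\le k\le K}\Big\{s^{2\max(m_k,1)}+\frac1{\kappa^k\sqrt n}\Big\}.\tag{6}$$

*The constants do not depend on $n$, $s$ or $\kappa$. The estimator $\hat\Delta$ attains this rate if $\kappa s^2\sqrt n\ge1$. Otherwise the unadjusted difference in sample means attains it.*

**Remark 3.** For $q=1$, each order beyond the first multiplies the bias by $s^2$ and the noise by $1/\kappa$. When $K\ge2$ and $s\to0$, an error $o(s^2)$ is attainable if and only if $\kappa^2s^2\sqrt n\to\infty$.

**Remark 4.** Suppose that $J=M=\infty$, $\kappa=1$ and $s=n^{-\alpha}$ for some $\alpha>0$. If the kernels are smooth enough and D1–D2 hold for a $K$ with $m_K\ge1/(4\alpha)$, then $\hat\Delta$ has error $O(n^{-1/2})$. For the estimands in Remark 1, a worst-case bias of this order requires $\alpha\ge1/4$.

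## 5. Examples

### 5.1 A Genotype and a Binary Outcome

Let $q=1$, $J=3$ and $M=2$. Take

$$\pi(z,u)=\operatorname{expit}(\vartheta_z+u),\qquad \mu_d(u)=\operatorname{expit}(\zeta_d+u),$$

with distinct $\vartheta_z$ and $\zeta_0\ne\zeta_1$. Write $\pi_z=\pi(z,0)$ and $v_d=\mu_d(0)\{1-\mu_d(0)\}$. By (1), the Wald ratio comparing levels $z$ and $z'$ has bias

$$s^2\operatorname{Var}(V)(1-\pi_z-\pi_{z'})(v_1-v_0)+O(s^3).$$

Let $H_k$ be the minimum of $E[p(V)^2]$ over monic polynomials $p$ of degree $k$. Section S.7 shows that this structure is regular at two and that

$$\Delta^{(2)}-\Delta=s^4H_2\,\tau(0)\Big\{v_1\prod_z(1-\pi_z)+v_0\prod_z\pi_z\Big\}+O(s^5).\tag{7}$$

For instance, let $V$ be uniform on $[-1,1]$, $(\pi_z)=(0.1,0.25,0.5)$, $\mu_0(0)=0.2$ and $\mu_1(0)=0.5$. The leading biases of the three Wald ratios are $0.0195s^2$, $0.012s^2$ and $0.0075s^2$. That of $\Delta^{(2)}$ is about $0.0023s^4$.

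### 5.2 Confounding of Fixed Size

The same estimands can converge to $\Delta$ as $k$ grows even when the confounder is not small. The next result does not use Assumption 2. Let $\Phi$ be the standard normal distribution function.

**Proposition 1.** *Suppose that Assumption 1 holds, that $U$ has infinite support in $[-L,L]$, and that $J=k+1$. Let $\pi(z,u)=\Phi(\vartheta_z+u)$ with $-L\le\vartheta_0<\dots<\vartheta_k\le L$. Suppose that each $g_d$ is continuous and that $\det\{g_d(u_1),\dots,g_d(u_k)\}\ne0$ for distinct $u_i\in[-L,L]$. Then $A_0,A_1$ are nonsingular and*

$$|\Delta^{(k)}-\Delta|\le C^k/\sqrt{k!},$$

*where $C$ depends only on $L$.*

The outcome condition holds for exponential tilts $f_d(y\mid u)\propto e^{\beta_duy}f_d(y\mid0)$ with $\beta_d\ne0$ and at least $k$ support points. Computing $\Delta^{(k)}$ requires no knowledge of the link, the $\vartheta_z$ or the outcome model.

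## 6. Discussion

The overidentification created by a non-binary instrument can be used to reduce bias when homogeneity fails. The attainable order depends on the dimension of the confounder and on $\min(J-1,M)$. The price is the variance inflation in (6), which is severe for weak instruments.

The results have three limitations. First, the sharp orders concern small $s$ and fixed $k$, and their constants may grow quickly with $k$. Second, particular models can violate the generic regularity conditions. For example, if $\pi(z,u)$ is additive in $z$ and $u$, then $a$ is constant and R1 fails for $k\ge2$, although the ordinary Wald ratio is then correct. Third, Theorem 4 is stated without covariates. The bias bounds can be averaged over covariate levels, but we have not determined the minimax rate with continuous covariates.

## Supplementary Material

Constants $c,C>0$ may change from line to line and never depend on $n$, $s$ or $\kappa$.

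### S.1 Determinant Lemmas and Genericity

*Proof of Lemma 1.* Put $m=m_{l-1}$ and write

$$F(u)=\sum_{|\alpha|\le m}c_\alpha u^\alpha+O(|u|^{m+1}),\qquad c_\alpha\in\mathbb R^l.$$

For $v_1,\dots,v_l\in\mathbb B$, expand $\det\{F(sv_1),\dots,F(sv_l)\}$ by multilinearity. A term that uses the same $c_\alpha$ twice vanishes. A remaining term with $j$ remainder columns contains $l-j$ distinct monomials, so it is

$$O(s^{N_{l-j}+j(m+1)})=O(s^{N_l+j}).$$

The determinant is therefore $s^{N_l}\{W_F(v)+O(s)\}$. Here $W_F$ collects the terms with no remainder column and total degree $N_l$, and is a polynomial in $v$ and the $c_\alpha$.

For independent copies $U_i$ of $U$, the identity of Andréief (1886) states that

$$\det E[FG^\top]=\frac1{l!}E\big[\det\{F(U_1),\dots,F(U_l)\}\det\{G(U_1),\dots,G(U_l)\}\big].\tag{S.1}$$

The lemma follows with $[F,G]=E[W_FW_G]/l!$. ∎

**Lemma S.1.** *Let $F,G$ be $k$-vectors of bounded functions with $E[FG^\top]$ nonsingular, and let $F_0,G_0$ be bounded scalar functions. Let $\theta$ solve $E[F(G_0-\theta^\top G)]=0$. Then*

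$$E[F_0(G_0-\theta^\top G)]=\frac{\det E[(F_0,F)(G_0,G)^\top]}{\det E[FG^\top]}.\tag{S.2}$$

*Suppose that all these functions have bounded $\|\cdot\|_r$ norms, $m_k<r$ and $|[F,G]|\ge c$. Then, for small $s$, nonsingularity is automatic, $|\theta|\le C$, and (S.2) equals*

$$s^{2m_k}\Big\{\frac{[(F_0,F),(G_0,G)]}{[F,G]}+O(s)\Big\}.\tag{S.3}$$

*For arbitrary $F_0$, its absolute value is at most $C\|F_0\|_rs^{2m_k}$.*

*Proof.* Equation (S.2) is the Schur complement formula. Lemma 1 gives $|\det E[FG^\top]|\ge cs^{2N_k}/2$ for small $s$. In Cramer's rule for $\theta_i$, the numerator is the same determinant with $G_i$ replaced by $G_0$, which is $O(s^{2N_k})$. Hence $\theta$ is bounded.

Applying Lemma 1 to both determinants in (S.2) gives (S.3), because $N_{k+1}-N_k=m_k$. The last claim follows by linearity in $F_0$. ∎

*Genericity.* Each quantity in R1–R3 is a polynomial in the Taylor coefficients of $a_0,\dots,a_k$ and of the functions $E[Y(d)^j\mid U=u]$ for $1\le j\le\max(k-1,1)$. These coefficients can be perturbed freely. For $\pi$, add small multiples of $b_j(z)u^\alpha$. For $f_d$, add $u^\alpha$ times a polynomial in $y$ with zero $\nu$-integral and prescribed small moments. This is possible because $\max(k-1,1)\le M-1$.

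The brackets $[e,e]$ and $[e^+,e^+]$ are positive Gram determinants. The formal choices $a=e$ and $g_d=e$ therefore show that $[a,g_d]$, $[a,e]$ and $[g_0,e]$ are nonzero polynomials. For the other two quantities in R2, take $a=(e_1,\dots,e_k)^\top$, $a_0=0$ and $\partial_1\mu_1(0)=1$, noting that $\chi_0=a_0$ and $\chi_1=1-a_0$. For the last quantity in R3, take $g_0=e$ and $\mu_1=e_k$. The product of all these polynomials is nonzero.

### S.2 Proof of Theorem 1

For $k\ge2$, equation (2) gives $E[\gamma_dI_{1-d}]=E[\gamma_dI_{1-d}Y]=0$. Thus $\gamma=\gamma_1-\gamma_0$ satisfies $E[\gamma]=0$, $E[\gamma D]=1$ and $E[\gamma Y]=\psi_1-\psi_0$. Together with (1), this proves Statement 1.

Put

$$\theta_d=-A_d^{-1}E[b(Z)I_dY],\qquad T_d=I_dY+I_{1-d}\theta_d^\top\phi(Y).$$

Then $E[bT_d]=0$, and $E[\gamma_dT_d]=\psi_d$ by (2). Consequently,

$$E[(1+\omega^\top b)T_d]=\psi_d\quad\text{for every }\omega.\tag{S.4}$$

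Assumption 1 gives $E[bI_d\mid U]=(2d-1)a=-E[bI_{1-d}\mid U]$. It follows that

$$
\begin{aligned}
A_d&=-(2d-1)E[a\,g_{1-d}^\top],\\
0=E[bT_d]&=(2d-1)E[a(\mu_d-\theta_d^\top g_{1-d})],\\
E[Y(d)]-E[T_d]&=E[\chi_d(\mu_d-\theta_d^\top g_{1-d})].
\end{aligned}\tag{S.5}
$$

Now (S.2) proves (3). Its numerator is $O(s^{2N_{k+1}})$ by Lemma 1, uniformly over $\mathcal S(s,B)$. Its denominator has absolute value $|\det A_d|$. This proves (4). ∎

### S.3 Two Perturbations

The lower bounds rest on the next lemma. For Theorem 2, apply it with $\kappa=1$ and $K=k^*$, so that $\|\pi\|_{r,1}$ is finite.

**Lemma S.2.** *Suppose that the norms and positivity bounds in D1 are controlled by constants and that D2 holds at $k$. Let $s$ and $\epsilon>0$ be sufficiently small.*

1. *There is a structure with the same law of $U$, and with kernels within $C\epsilon$ in the norms defining $\mathcal N_\rho$, such that $|\Delta'-\Delta|\ge c\epsilon s^{2m_k}$. Its density of $(Y,D)$ given $Z$ differs uniformly from the original by at most $C\epsilon\kappa^{k+1}s^{2m_k}$. If $k=J-1$, the two observed laws are equal.*

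2. *If $k=M$, there is also such a structure with exactly the original observed law.*

*Proof of Statement 1.* Write $m=m_k\ge1$. Apply Lemma S.1 with $F=\tilde a$, $G=e$ and $G_0=e_k$. This gives a polynomial $p=e_k-\theta^\top e$ with bounded coefficients and $E[ap]=0$. Moreover,

$$\lambda_d:=s^{-2m}E[\chi_dp]=\frac{[(\chi_d,\tilde a),e^+]}{[\tilde a,e]}+O(s),\qquad E[p]=s^{2m}(\lambda_0+\lambda_1).$$

Since $a_0=\chi_0$,

$$E[\pi(z,U)p]=s^{2m}\lambda_0+t(z),\qquad t(z)=E[(\pi-\Pi_k\pi)(z,U)p].$$

The last claim of Lemma S.1 gives $|t(z)|\le C\kappa^{k+1}s^{2m}$. If $k=J-1$, then $t=0$.

Let $h(u)$ be the first coordinate of $s^{-2}\operatorname{Var}(V)^{-1}(u-E[U])$. Then $E[h]=0$ and $\|s^{2m}h\|_r\le C$. Taylor's theorem gives $E[hF]=\partial_1F(0)+O(s\|F\|_2)$ for scalar $F$. In particular, $E[hp]$ is bounded. The functions $\eta_d(y)=E[hf_d(y\mid U)]$ are uniformly bounded and have zero $\nu$-integral. Set

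$$\epsilon_1=\frac{\epsilon}{1+\epsilon\lambda_1E[hp]},\qquad \epsilon_0=\frac{\epsilon}{1-\epsilon\lambda_0E[hp]},$$

and define

$$\pi'=\pi+\epsilon s^{2m}\lambda_0\lambda_1h,\qquad f_1'=f_1-\epsilon_1\lambda_1p\,\eta_1,\qquad f_0'=f_0+\epsilon_0\lambda_0p\,\eta_0.$$

Each change has norm $O(\epsilon)$. This includes $\|\pi'-\pi\|_{r,\kappa}$, because $\pi'-\pi$ does not depend on $z$. The new kernels are therefore valid for small $\epsilon$.

By the choice of $\epsilon_0$ and $\epsilon_1$,

$$E[\pi'p]=s^{2m}\lambda_0\frac{\epsilon}{\epsilon_1}+t,\qquad E[(1-\pi')p]=s^{2m}\lambda_1\frac{\epsilon}{\epsilon_0}-t.$$

The changes in the observed densities of the two arms are thus

$$
\begin{aligned}
E[\pi'f_1']-E[\pi f_1]
&=\epsilon s^{2m}\lambda_0\lambda_1\eta_1-\epsilon_1\lambda_1\eta_1E[\pi'p]\\
&=-\epsilon_1\lambda_1\eta_1(y)t(z),\\
E[(1-\pi')f_0']-E[(1-\pi)f_0]
&=-\epsilon s^{2m}\lambda_0\lambda_1\eta_0+\epsilon_0\lambda_0\eta_0E[(1-\pi')p]\\
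&=-\epsilon_0\lambda_0\eta_0(y)t(z).
\end{aligned}
$$

These have the claimed size and vanish when $k=J-1$. Finally,

$$
\begin{aligned}
\Delta'-\Delta&=-E[p]\sum_d\epsilon_d\lambda_dE[h\mu_d]\\
&=-\epsilon s^{2m}\Big\{(\lambda_0+\lambda_1)\sum_d\lambda_d\,\partial_1\mu_d(0)+O(s+\epsilon)\Big\}.
\end{aligned}
$$

The bracket is linear in each coordinate function, and $\chi_0+\chi_1=1$. Hence R2 bounds both factors of the leading term away from zero.

*Proof of Statement 2.* Apply Lemma S.1 with $F=g_0$, $G=e$ and $G_0=e_M$. By R3, we obtain a polynomial $p$ with bounded coefficients such that $E[g_0p]=0$ and $|E[\mu_1p]|\ge cs^{2m_M}$. The coordinates of $\phi$ span all functions on the support of $\nu$. Hence $E[p]=0$ and $E[pf_0(y\mid U)]=0$ for every $y$ in that support.

Put $\eta(y)=E[pf_1(y\mid U)]$, which has zero integral, and define

$$\pi'=\pi+\epsilon\mu^D(z)p(u),\qquad f_1'=f_1-\epsilon\eta,\qquad f_0'=f_0.$$

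Averaging over $U$ gives $\|\mu^D\|_{r,\kappa}\le\|\pi\|_{r,\kappa}$, so the changes have norm $O(\epsilon)$.

The density in the untreated arm changes by $-\epsilon\mu^DE[pf_0]=0$. Since $E[\pi']=\mu^D$, the density in the treated arm changes by $\epsilon\mu^D\eta-\epsilon\eta\mu^D=0$. The effect changes by $-\epsilon E[\mu_1p]$. ∎

### S.4 Proof of Theorem 2

By R1, Lemma 1 and (S.5), $|\det A_d|\ge cs^{2N_k}$ for small $s$. Every structure that generates $P_s$ has the same $A_d$ and the same $\Delta^{(k)}$. Applying (4) to each of them proves Statement 1 and the upper bound in Statement 2.

For the lower bound, fix $\epsilon$ small enough that the structures of Lemma S.2 lie in $\mathcal S(s,B)$. Use the first construction if $k^*=J-1$ and the second if $k^*=M$.

For Statement 3, let $\iota(y)$ be the affine function with $\int\iota\,d\nu=0$ and $\int y\iota\,d\nu=1$. Put $p(u)=\nabla\tau(0)^\top(u-E[U])$. Then

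$$\zeta:=E[p\tau]=s^2\nabla\tau(0)^\top\operatorname{Var}(V)\nabla\tau(0)+O(s^3)\asymp s^2.$$

For a small fixed $\epsilon$, set $\pi'=\pi+\epsilon\mu^Dp$, $f_1'=f_1-\epsilon\zeta\iota$ and $f_0'=f_0$. The treatment regression is unchanged. The outcome regression is

$$E[\mu_0]+E[\pi'(\tau-\epsilon\zeta)]=\mu^Y+\epsilon\mu^D\zeta-\epsilon\zeta\mu^D=\mu^Y.$$

The effect changes by $-\epsilon\zeta$. ∎

### S.5 Proof of Theorem 3

Apply Lemma S.1 with $F=e$, $G=a$, $G_0=1$ and $F_0=\tau-\delta$. For a bounded $\theta$,

$$\big|\Delta-\delta-\theta^\top E[a(\tau-\delta)]\big|\le C(2B+|\delta|)s^{2m_k}.$$

By Assumption 1, $E[a(\tau-\delta)]=\operatorname{Cov}\{b(Z),Y-\delta D\}$. Also $|\delta|\le1+|\delta-\Delta|$. For small $s$, the resulting multiple of $|\delta-\Delta|$ can be moved to the left side. This proves the inequality.

For sharpness, take the polynomial $p=e_k-\theta^\top e$ with $E[ap]=0$. Lemma S.1 shows that its coefficients are bounded and that $|E[p]|\ge cs^{2m_k}$. With $\iota$ as in Section S.4, set $f_0=1$ and $f_1=1+\epsilon p(u)\iota(y)$. These are valid kernels of norm at most $B$ for a small fixed $\epsilon$, because a base structure has $B>1$.

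Now $\tau=\epsilon p$. Since $k=J-1$, the function $E[\pi(z,U)p]$ is constant in $z$, and hence so is $\mu^Y$. The ratios agree with common value zero, while $\Delta=\epsilon E[p]$. ∎

### S.6 Proof of Theorem 4

Write $x_k=s^{2\max(m_k,1)}$ and $y_k=\kappa^{-k}n^{-1/2}$.

*Upper bound.* For small $\rho$, the normalized brackets in R1 have absolute value at least $c_0/2$ throughout $\mathcal N_\rho$. The following bounds are uniform over that set. Fix $d$, and let $\psi_d,\theta_d,\phi$ refer to order $K$. By (S.5) and Lemma S.1,

$$|\theta_d|\le C,\qquad |\psi_d-E[Y(d)]|\le Cx_K.$$

Write $\gamma_\omega=1+\omega^\top b$. For $1\le k\le K$, let $\omega^{(k)}$ be the coefficients of the order-$k$ weight $\gamma_d$, padded with zeros. Then

$$E[\gamma_{\omega^{(k)}}I_{1-d}\mid U]=\chi_d-(2d-1)\sum_{j=1}^k\kappa^j\omega_j^{(k)}\tilde a_j.$$

By (2), this function is orthogonal to the first $k$ coordinates of $g_{1-d}$. Apply Lemma S.1 with those coordinates as $F$, with $G=(\tilde a_1,\dots,\tilde a_k)^\top$ and with $G_0=\chi_d$. Taking each of the $K$ coordinates of $g_{1-d}$ as $F_0$ gives

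$$|\omega^{(k)}|\le C\kappa^{-k},\qquad \big|E[\gamma_{\omega^{(k)}}I_{1-d}\phi]\big|\le Cx_k.\tag{S.6}$$

Only finitely many sample means of bounded variables enter the estimator. There is therefore a random $\xi\ge1$ with $E[\xi^2]\le C$ such that

$$\big|\mathbb P_n[\hat\gamma_\omega W]-E[\gamma_\omega W]\big|\le(1+|\omega|)\,\xi/\sqrt n\tag{S.7}$$

simultaneously for all $\omega$ and for $W=I_dY$ and $W=I_{1-d}\phi(Y)$.

Let $\mathcal L(\omega)$ be the square root of the objective in (5). By (S.6) and (S.7),

$$\mathcal L(\hat\omega_d)\le\mathcal L(\omega^{(k)})\le C(x_k+\xi y_k).$$

Equation (S.4) says that $E[\gamma_\omega I_dY]-\psi_d=-\theta_d^\top E[\gamma_\omega I_{1-d}\phi]$ for every $\omega$. Apply (S.7) to both sides at $\omega=\hat\omega_d$, and use $|\hat\omega_d|/\sqrt n\le\mathcal L(\hat\omega_d)$. This gives

$$|\hat\psi_d-\psi_d|\le C\xi\{n^{-1/2}+\mathcal L(\hat\omega_d)\}\le C\xi^2(x_k+y_k).$$

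Hence $E|\hat\Delta-\Delta|\le C\min_{1\le k\le K}(x_k+y_k)$.

For the unadjusted comparison,

$$E[Y\mid D=d]-E[Y(d)]=-\operatorname{Cov}(\chi_d,\mu_d)/\Pr(D=d)=O(s^2).$$

The difference in sample means, set to zero if an arm is empty, thus has risk $O(x_0+y_0)$. If $\kappa s^2\sqrt n\ge1$, then $x_1+y_1\le2x_0$, so $\hat\Delta$ attains (6). Otherwise $x_0+y_0\le2y_k$ for every $k\ge1$, so the difference in means attains it.

*Lower bound.* Let $R$ be the minimax risk. Suppose that a structure in $\mathcal N_\rho$ has an observed conditional density within $C/\sqrt n$ of that of the base structure. The latter density is at least $c_0^2$, so the Kullback–Leibler divergence between the two $n$-sample laws is bounded. The two-point bound (Tsybakov, 2009, Theorem 2.2) then gives $R\ge c|\Delta'-\Delta|$. We apply this in three ways.

1. The perturbation $f_1'=f_1+cn^{-1/2}\iota$ gives $R\ge cy_0$.

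2. For $1\le k\le K$, use Statement 1 of Lemma S.2 with $\epsilon=c\min(1,y_{k+1}/x_k)$. This gives $R\ge c\min(x_k,y_{k+1})$. The inequality also holds for $k=0$, because $x_0=x_1$ and $y_1\le y_2$.

3. If $K=J-1$ or $K=M$, the observationally equivalent structures of Lemma S.2 give $R\ge cx_K$. In the remaining case of D3, $x_K\le y_0$, so the same inequality holds.

Let $j$ be the smallest $k\in\{0,\dots,K-1\}$ with $x_k\le y_{k+1}$, or let $j=K$ if there is none. Items 2 and 3 give $R\ge cx_j$. If $j=0$, item 1 gives $R\ge cy_j$. If $j\ge1$, then $x_{j-1}>y_j$, and item 2 gives $R\ge cy_j$. Thus $R\ge c(x_j+y_j)$. ∎

### S.7 Proofs for the Examples

*Derivation of (7).* When $q=1$, $W_F$ is the determinant of the first $l$ Taylor coefficient vectors of $F$ times a Vandermonde determinant. By (S.1), $[F,G]$ is then the product of the two Taylor determinants and $\det(E[V^{i+j}])_{0\le i,j<l}$. The ratio of the last determinant at sizes $k+1$ and $k$ is $H_k$. The leading coefficient in (S.3) is therefore

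$$H_k\,\ell(F_0\mid F)\,\ell(G_0\mid G).$$

Here $\ell(F_0\mid F)$ is the coefficient of $u^k$ that remains after subtracting from $F_0$ the combination of $F$ matching its first $k$ Taylor coefficients.

In Section 5.1, put $x=e^u$ and $S(x)=\prod_z(1+e^{\vartheta_z}x)$. By partial fractions, the span of $a$ consists of the functions $P(x)/S(x)$ with $\deg P\le2$ and $P(0)=0$. No nonzero member has a double zero at $x=1$, so the Taylor determinant of $a$ is nonzero.

The set $\chi_1+\operatorname{span}(a)$ is described in the same way with $P(0)=1$. Its member with a double zero at $x=1$ is $(1-x)^2/S(x)$. Thus $\ell(\chi_1\mid a)=\prod_z(1-\pi_z)$ and, by symmetry, $\ell(\chi_0\mid a)=\prod_z\pi_z$.

Since $\mu_d''/\mu_d'=1-2\mu_d$, we also have $\ell(\mu_1\mid g_0)=-v_1\tau(0)$ and $\ell(\mu_0\mid g_1)=v_0\tau(0)$. These formulas verify R1–R3, and substitution in (3) gives (7).

*Proof of Proposition 1.* We treat $d=1$; the other case follows by changing the signs of $u$ and the $\vartheta_z$. Define

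$$F_0(u)=\int_{\vartheta_k}^\infty\Phi'(t+u)\,dt,\qquad F_j(u)=\int_{\vartheta_{j-1}}^{\vartheta_j}\Phi'(t+u)\,dt\quad(1\le j\le k).$$

The vector $a$ is an invertible linear transformation of $F=(F_1,\dots,F_k)^\top$, and $\chi_1-F_0$ lies in its span. We may therefore replace $(\chi_1,a)$ by $F^+=(F_0,F)$ in (3).

Write $G=\det\{g_0(U_1),\dots,g_0(U_k)\}$. Multilinearity and symmetrization in $U_1,\dots,U_k$ give

$$E[Y(1)]-\psi_1=\frac{E[\mu_1(U_0)\det\{F^+(U_0),\dots,F^+(U_k)\}\,G]}{E[\det\{F(U_1),\dots,F(U_k)\}\,G]},\tag{S.8}$$

provided the denominator is nonzero.

Let $\mathcal V$ denote the Vandermonde product. For real $l$-vectors $x,y$, the formula of Harish-Chandra (1957) and Itzykson and Zuber (1980) is

$$\det(e^{x_iy_j})=\frac{\mathcal V(x)\mathcal V(y)}{\prod_{j=1}^{l-1}j!}\int e^{\operatorname{tr}\{\operatorname{diag}(x)W\operatorname{diag}(y)W^*\}}\,dW,\tag{S.9}$$

where $dW$ is Haar probability measure on the unitary group. The trace has absolute value at most $\max_j|y_j|\sum_i|x_i|$.

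Now $\Phi'(t+u)=\Phi'(t)e^{-u^2/2}e^{-tu}$, and

$$\det\{F(u_1),\dots,F(u_k)\}=\int\det\{\Phi'(t_j+u_i)\}_{i,j=1}^k\,dt,$$

where $t_j$ ranges over $(\vartheta_{j-1},\vartheta_j)$. By (S.9), the integrand has one strict sign for $u_1<\dots<u_k$. The same is true of $G$, by hypothesis and continuity. The integrand in the denominator of (S.8) is symmetric, so it has one sign and is nonzero at distinct points. Hence the denominator is nonzero, and $A_1$ is nonsingular by (S.1) and (S.5).

For $|u_i|\le L$ and $|t_1|,\dots,|t_k|\le L$, formula (S.9) also gives

$$\frac{|\det\{\Phi'(t_j+u_i)\}_{i,j=0}^k|}{|\det\{\Phi'(t_j+u_i)\}_{i,j=1}^k|}\le\Phi'(t_0)\frac{(2L)^k(|t_0|+L)^k}{k!}\,e^{L|t_0|+2kL^2}.$$

By Cauchy–Schwarz and the Gaussian moment bound, the right side integrates over $t_0$ to at most $C^k/\sqrt{k!}$. Integrating over the other $t_j$ therefore yields

$$|\det\{F^+(u_0),\dots,F^+(u_k)\}|\le\frac{C^k}{\sqrt{k!}}\,|\det\{F(u_1),\dots,F(u_k)\}|.$$

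Substitute this in (S.8) and use $|\mu_1|\le1$. ∎

For exponential tilts, (S.1) expresses $\det\{g_d(u_i)\}$ as a positive multiple of an integral of $\mathcal V(y)\det(e^{\beta_du_iy_j})$. By (S.9), this integrand has one strict sign at distinct $y_j$, which verifies the outcome condition.
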